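\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Almost-Sure Convergence Rates for Nonconvex
Stochastic Gradient Descent with Stochastic Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Gradient Descent can be run with a learning rate that is multiplied
by a random factor at every iteration. Mamalis, Stipanovi\'c and Voulgaris
obtained three almost-sure convergence rates for this method on smooth
nonconvex problems. This paper proves all three by one short argument, in
which a single sequence of real numbers is shown to satisfy
$W_{k+1}\le(1+K\eta_k^2)W_k$, where $\eta_k$ is the stepsize. No martingale
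convergence theorem, lemma on recursive inequalities or weighted averaging is
needed, and the upper bounds on the stepsizes are never used.
\end{abstract}

\section{Introduction}

When an optimization problem involves too much data for exact gradients to be
affordable, the usual remedy is Stochastic Gradient Descent (SGD) \cite{RM}.
In the variant studied in \cite{MSV}, the stepsize $\eta_k$ is multiplied by a
random variable $u_k$, called the stochasticity factor (SF). The main theorem
of that paper gives almost-sure (a.s.) rates for the smallest squared gradient
norm along the trajectory. Its proof has three cases. Each applies the
Robbins--Siegmund theorem \cite{RS} at least twice and tracks a recursively
weighted average of the squared gradient norms.

That technique comes from \cite{SGD}, where the a.s.\ rate
$o(1/\sum_{t<k}\eta_t)$ is obtained for deterministic learning rates under the
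Expected Smoothness assumption of \cite{KR}. Shorter arguments have appeared
since. In \cite{LY}, one application of the Robbins--Siegmund theorem shows
that $\sum_t\eta_t\|\nabla f(x_t)\|^2$ converges, and a lemma on weighted
averages then gives the rate. The rate is also derived from this series in
\cite[Theorem 4.4.3]{W}. For the heavy ball method, \cite[Theorem 9]{ZSG} does
so by splitting the series into a head and a tail. The underlying fact is a
weighted form of Olivier's theorem of 1827, whose history is given in
\cite{CM}. The work closest to this one is \cite[Proposition 3.1]{H}, which
obtains the rate for polynomial stepsizes without martingale convergence, using
a discrete Gronwall lemma and a theorem on monotone series. These later
arguments can be adapted to include an SF, so they are the proper benchmark for
a simpler proof.

In brief, this work keeps the strategy of \cite{H}, which is to bound the mean
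of the series, and carries it out with no auxiliary results. The contributions
are the following:
\begin{itemize}
\item A self-contained proof of the full theorem of \cite{MSV}. The descent
term and all three terms of the Expected Smoothness bound are absorbed into one
scalar sequence, which is controlled by multiplying one-step bounds.
\item Weaker hypotheses at no extra cost. The rate $o(1/\sum_{t<k}\eta_t)$
needs only the Robbins--Monro conditions on the stepsizes and bounds on two
moments of the SF.
\end{itemize}

Section \ref{sec:setting} fixes the setting. Section \ref{sec:rates} states the
theorem, compares the argument with earlier ones, and gives the proof. Section
\ref{sec:sf} discusses particular SFs, and Section \ref{sec:end} concludes.

\section{Problem Formulation and Assumptions}
\label{sec:setting}

The objective is $f(x)=\E_{v\sim D}[f_v(x)]$ for $x\in\mathbb{R}^d$. It has
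minimum value $f_*$, and its stochastic gradients are unbiased, i.e.,
$\E_v[\nabla f_v(x)]=\nabla f(x)$. It is smooth, meaning that $\nabla f$ is
Lipschitz with constant $L>0$. Integrating the gradient along a segment gives
the only form in which smoothness is used:
\begin{equation}\label{eq:smooth}
f(x-h)\le f(x)-\langle\nabla f(x),h\rangle+\frac L2\|h\|^2
\qquad\text{for all }x,h\in\mathbb{R}^d.
\end{equation}
Starting from a fixed $x_0$, the iterates are
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\eta_ku_k\nabla f_{v_k}(x_k).
\end{equation}
The stepsizes $\eta_k\ge0$ are deterministic. The SF $u_k$ and the sample
$v_k\sim D$ are drawn independently of each other and of the past. This is the
model of \cite{MSV}, whose proof averages over $v_k$ and then over $u_k$ with
$x_k$ held fixed. Throughout,
\[
S_k:=\sum_{t=0}^{k-1}\eta_t,\qquad
m_k:=\min_{0\le t<k}\|\nabla f(x_t)\|^2.
\]
The three assumptions of \cite{MSV} are as follows. Monotonicity need not be
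strict.

\begin{assumption}[Expected Smoothness \cite{KR}]\label{as:es}
For some constants $A,B,C$ and every $x\in\mathbb{R}^d$,
\[
\E_v[\|\nabla f_v(x)\|^2]\le A(f(x)-f_*)+B\|\nabla f(x)\|^2+C.
\]
\end{assumption}

\begin{assumption}\label{as:steps}
The stepsizes decrease and satisfy $\sum_k\eta_k=\infty$,
$\sum_k\eta_k^2<\infty$ and $\sum_{k\ge1}\eta_k/S_k=\infty$.
\end{assumption}

\begin{assumption}\label{as:sf}
The mean $\E[u_k]$ is a monotone function of $k$.
\end{assumption}

\section{Nonconvex SGD Almost-Sure Convergence Rates}
\label{sec:rates}

The result to be proved is Theorem 1 of \cite{MSV}, with its case labels
retained.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:es}--\ref{as:sf} hold, and suppose that there are
constants $c_2$ and $\mu_1$ with $0<u_k\le c_2$ and $\E[u_k]\ge\mu_1>0$ for all
$k$. Then the iterates \eqref{eq:sgd} satisfy
\[
m_k=o(\rho_k/S_k)\quad\text{a.s.}
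\]
in each of the following cases, where the inequalities are required for all
$k$.
\begin{description}
\item[1.1a.] $\E[u_k]$ decreases, $\Var[u_k]$ increases,
$\E[u_k]>\Var[u_k]+1$ and $\eta_k\le1/(BL\,\E[u_k])$. Here
$\rho_k=(\E[u_k]-\Var[u_k])^{-1}$.
\item[1.1b.] $\E[u_k]$ decreases and $\eta_k\le1/(BLc_2)$. Here
$\rho_k=1/\E[u_k]$.
\item[1.2.] $\E[u_k]$ increases, $\Var[u_k]$ decreases,
$\Var[u_k]<\E[u_k]<1$ and $\eta_k\le1/(BL)$. Here
$\rho_k=\E[u_k]-\Var[u_k]$.
\end{description}
\end{theorem}

Four comments precede the proof. First, the proof establishes
\begin{equation}\label{eq:goal}
S_km_k\to0\quad\text{a.s.},
\end{equation}
and for this it uses only the setting of Section \ref{sec:setting}, Assumption
\ref{as:es}, and
\begin{equation}\label{eq:used}
\sum_k\eta_k=\infty,\qquad \sum_k\eta_k^2<\infty,\qquad
\E[u_k]\ge\mu_1>0,\qquad \E[u_k^2]\le c_2^2.
\end{equation}

Second, in every case $0<\rho_0\le\rho_k\le\max\{1,1/\mu_1\}$. Each of the
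three rates is therefore equivalent to \eqref{eq:goal}, which is also the rate
known for $u_k\equiv1$ \cite{SGD}. Thus the theorem does not by itself show
that an SF accelerates SGD. This observation has no bearing on the
finite-horizon experiments of \cite{MSV}.

Third, the saving over earlier proofs comes from the form of the recursion.
Both \cite{LY} and \cite{H} arrive, in conditional or in full expectation, at
an inequality
\[
Y_{k+1}\le(1+a_k)Y_k-X_k+Z_k,
\]
in which $A$ enters $a_k$, $B$ enters $X_k$, and $C$ enters $Z_k$. They
restrict the stepsizes to control $X_k$. They then call on the
Robbins--Siegmund theorem, or its deterministic counterpart
\cite[Proposition 2.4]{H}, to control $Y_k$ and sum $X_k$, and on a further
result to extract the rate. Below, $A$, $B$ and $C$ merge into one constant and
the recursion is $W_{k+1}\le(1+K\eta_k^2)W_k$. It holds from $k=0$ for all
nonnegative stepsizes, and the boundedness of $W_k$ already contains the
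required summability. The rate then takes one line, without the head term that
is treated separately in \cite{ZSG}.

Finally, the individual devices are known, and only their arrangement is
offered as a contribution. The bound of the gradient by the objective gap is
standard \cite[Lemma 1]{KR}, and it is used to merge $B$ into $A$ in the convex
analysis of \cite{H}. Shifting a sequence by a constant is common in Gronwall
estimates. Adding the accumulated descent to the objective goes back to the
proof in \cite{RS}. Deducing a.s.\ convergence of the gradient series from its
finite mean appears in \cite{LO,H}. Inequality \eqref{eq:tail} is the classical
halving proof of Olivier's theorem, written with weights.

\begin{proof}
Let $F:=1+f-f_*\ge1$. Taking $h=\nabla f(x)/L$ in \eqref{eq:smooth} gives
$f_*\le f(x)-\|\nabla f(x)\|^2/(2L)$. Together with Assumption \ref{as:es},
this yields
\begin{equation}\label{eq:growth}
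\|\nabla f(x)\|^2\le2LF(x),\qquad \E_v[\|\nabla f_v(x)\|^2]\le MF(x),
\end{equation}
where $M:=|A|+2L|B|+|C|$. Set $K:=LMc_2^2/2$ and
\[
W_k:=\E\Big[F(x_k)+\mu_1\sum_{t=0}^{k-1}\eta_t\|\nabla f(x_t)\|^2\Big].
\]

Suppose that $W_k$ is finite, as $W_0=F(x_0)$ is. Apply \eqref{eq:smooth} with
$x=x_k$ and $h=\eta_ku_k\nabla f_{v_k}(x_k)$. The right-hand side is integrable
by \eqref{eq:growth}, and independence and unbiasedness give
\[
\E[F(x_{k+1})]\le\E[F(x_k)]-\eta_k\,\E[u_k]\,\E[\|\nabla f(x_k)\|^2]
+K\eta_k^2\,\E[F(x_k)].
\]
Since $\E[u_k]\ge\mu_1$ and $\E[F(x_k)]\le W_k$, it follows that
\begin{equation}\label{eq:key}
W_{k+1}\le(1+K\eta_k^2)\,W_k.
\end{equation}
By induction, $W_k\le F(x_0)\exp(K\sum_{t\ge0}\eta_t^2)<\infty$ for every $k$.
By monotone convergence, the series $\sum_t\eta_t\|\nabla f(x_t)\|^2$ has
finite mean, so it converges a.s.

Fix $n$. All sufficiently large $k>n$ satisfy $S_k\ge2S_n$, and hence
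\begin{equation}\label{eq:tail}
S_km_k\le2(S_k-S_n)\,m_k\le2\sum_{t\ge n}\eta_t\|\nabla f(x_t)\|^2.
\end{equation}
The right-hand side tends to zero a.s.\ as $n\to\infty$, which proves
\eqref{eq:goal}. In each of the three cases, the hypotheses on the mean and
variance make $\rho_k$ positive and nondecreasing. Therefore
$S_km_k/\rho_k\le S_km_k/\rho_0\to0$ a.s.
\end{proof}

\section{Discussion on the Stochasticity Factor}
\label{sec:sf}

The SF used in the experiments of \cite{MSV} is uniform on an interval that
shrinks to the point $1$. To check Assumption \ref{as:sf}, that paper examines
four parameter ranges, one of which involves the Lambert $W$ function. Since
\eqref{eq:used} asks for no monotonicity, all parameter values can be treated
together.

\begin{proposition}
Let $0<a<b$, and let $u_k$ be uniform on $[a^{1/(k+1)},b^{1/(k+1)}]$. If
Assumption \ref{as:es} holds, $\sum_k\eta_k=\infty$ and
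$\sum_k\eta_k^2<\infty$, then $S_km_k\to0$ a.s.\ and in mean.
\end{proposition}

\begin{proof}
Since $\min\{a,1\}\le u_k\le\max\{b,1\}$, conditions \eqref{eq:used} hold, and
so does \eqref{eq:goal}. Moreover, $S_km_k$ is at most
$\sum_{t\ge0}\eta_t\|\nabla f(x_t)\|^2$, which was shown to have finite mean.
Dominated convergence gives $\E[S_km_k]\to0$.
\end{proof}

In contrast, the convention that the SF is drawn independently of the past
cannot simply be omitted from Theorem \ref{thm:main}. Take $f_v(x)=x^2/2$ on
$\mathbb{R}$, $x_0=1$, $\eta_k=1/(k+3)$ and $u_k=\xi+2^{-k}$, where $\xi$ is a
single random variable, uniform on $\{0,1\}$. All other hypotheses of case 1.1b
hold, with $L=B=1$, $A=C=0$, $c_2=2$ and $\mu_1=1/2$. On the event $\xi=0$,
however,
\[
x_k=\prod_{t<k}(1-2^{-t}\eta_t)\ge1-\frac13\sum_{t\ge0}2^{-t}=\frac13,
\]
so $m_k$ does not tend to zero.

\section{Conclusion and Future Work}
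\label{sec:end}

The three almost-sure rates of \cite{MSV} follow from the scalar recursion
\eqref{eq:key} and the tail bound \eqref{eq:tail}. The SF enters these
estimates only through a lower bound on its mean and an upper bound on its
second moment. An explanation of the practical gains reported for stochastic
learning rates will therefore need finer information than these rates carry.
Finite-horizon comparisons with the deterministic learning rate
$\eta_k\E[u_k]$ are one possible direction.

\end{document}
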